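# Lifted Angular Attention: Sharp Thresholds for Reproducing Softmax in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

RACE Attention (Joshi et al., 2025) uses $2^\gamma$ buckets per hash table to estimate Angular Attention, whose weights are proportional to $(1-\angle(q,k)/\pi)^\gamma$. It is motivated by the resemblance of this kernel to softmax for large $\gamma$. We determine how large $\gamma$ must be. Consider one softmax head with unit queries and keys in $\mathbb R^d$ and logits $Bq^\top k$, and allow each query and key to be re-encoded on its own.

There is an explicit constant $\kappa\approx2.151$ such that, for $\gamma\ge\kappa B$, Angular Attention on suitable infinite-dimensional encodings **equals** Softmax Attention on every input. The constant is optimal in high dimension. If $\gamma\le(1-\eta)\kappa B$ and $d\ge C\eta^{-9}$, then for all encoders the worst-case total variation error tends to $1$ as $B$ and the context length grow.

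For independent uniform inputs with $B$ proportional to $\sqrt d$ and $d\to\infty$, the threshold for vanishing expected error is $\frac\pi2B$ instead. This second lower bound holds for the collision probability of every hash made of i.i.d. bits, including the expected RACE kernel at any temperature. Finally, with affine encoders, $d\ge4$ and $\gamma\ge1$, the optimal worst-case error is $\Theta(\min\{1,B^3/\gamma^2\})$.

## 1 Introduction

Softmax Attention [18] compares every query with every key, so its cost is quadratic in the context length $N$. Joshi et al. [10] avoid this cost in two steps. They first replace the exponential by the powered angular kernel, as YOSO [19] had done. They then sketch that kernel with soft locality-sensitive hashing (LSH).

Their main theorem controls the second step. The first is supported by plots and by the observation that a high power looks like an exponential. Yet the first step sets the cost, since each unit of the exponent $\gamma$ doubles the number of buckets. We ask how close Angular Attention can come to softmax, and at what exponent.

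**Hashing and Random-Feature Approximations to Softmax:** Performer [6] gives unbiased positive features for the exponential kernel, and Charikar and Siminelakis [5] estimate its sums by combining several hash families. On the sphere this kernel is a multiple of the Gaussian kernel, which is not the collision probability of a single hash function [4, 8]. Hashing queries and keys differently gives more freedom. Krivine [12] preprocessed two sets of vectors by tensor powers to cancel the arcsine in hyperplane rounding; see also [1]. Aumüller et al. [2] use such embeddings to design collision probabilities. Our exact construction is an instance of this method. Its optimality has been studied for the Grothendieck constant [3, 13], but we know of no earlier sharp threshold for attention.

**Feature-Count Lower Bounds are Complementary:** Opazo [14] proves exponential lower bounds on the feature rank of nonnegative kernel attention. Otsuka et al. [15] bound from below the variance of unbiased random features for the exponential kernel. These results constrain the number of features. Ours constrain the exponent, and hold with encoders of unlimited width and infinitely many tables.

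**Key Idea:** Put $a=B/\gamma$. Since attention rows are normalized, an angular head reproduces softmax exactly when the cosine between the encoded query and key is

$$-\cos\!\big(\alpha(q)\,e^{a\,q^\top k}\big)\tag{1}$$

for some $0<\alpha(q)\le\pi e^{-a}$. In high dimension, concentration of measure lets us treat $\alpha$ as constant. A function of $q^\top k$ is then available as a cosine only if its Taylor coefficients have absolute sum at most $1$. Optimizing over $\alpha$ gives the threshold. Our contributions, all for one head with unit-norm inputs and tokenwise encoders, are as follows.

**I. Worst-case threshold:** Exact reproduction in every dimension is possible if and only if $\gamma\ge\kappa B$ (Theorem 2).

**II. Average-case threshold:** On uniform inputs with $B=\sigma\sqrt d$ and $d\to\infty$, the threshold is $\frac\pi2B$. No encoder, temperature or other family of i.i.d. hash bits lowers it (Theorem 3).

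**III. Affine encoders:** For $d\ge4$ and $B\ge1$, the projections of an ordinary attention layer need $\gamma=\Theta(B^{3/2}/\sqrt\varepsilon)$ to reach a small worst-case error $\varepsilon$ (Theorem 4).

**IV. Implementation:** Encoders of width $O(\gamma^2\varepsilon^{-2}\log N)$ approximate the exact construction on any fixed context. Slightly above the threshold, infinite-dimensional encoders also make soft RACE unbiased for the softmax kernel at a constant temperature (Proposition 5).

## 2 Background

### 2.1 Angular Attention and RACE

Write $\mathrm{sim}(x,y)=1-\angle(x,y)/\pi$. For unit vectors this is $\frac12+\frac1\pi\arcsin(x^\top y)$, the probability that a Gaussian hyperplane does not separate them [4]. Angular Attention uses weights proportional to $\mathrm{sim}^\gamma$.

A RACE table [10] draws $P$ Gaussian vectors $w_1,\dots,w_P$. It assigns $x$ to the corner $v\in\{\pm1\}^P$ with weight $\phi_v(x)\propto\exp(\beta\sum_lv_l\tanh(w_l^\top x))$. This distribution factorizes over the bits. With $s_\beta(z)=\tanh(\beta\tanh z)$,

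$$\mathbb E\big[\phi(x)^\top\phi(y)\big]=\Big(\tfrac12+\tfrac12\,\mathbb E_w\big[s_\beta(w^\top x)\,s_\beta(w^\top y)\big]\Big)^P.\tag{2}$$

RACE averages $L$ tables, so (2) is its kernel as $L\to\infty$. It tends to $\mathrm{sim}^P$ as $\beta\to\infty$.

More generally, a **one-bit kernel** is a function

$$p(q,k)=\tfrac12+\tfrac12\,\mathbb E_\omega[u_\omega(q)v_\omega(k)],$$

where $u,v$ are jointly measurable and take values in $[-1,1]$. Both $\mathrm{sim}$ and the base in (2) are one-bit kernels. They remain so after measurable encodings into a separable Hilbert space.

### 2.2 Krivine's Lifting

For a real power series $G(t)=\sum_jG_jt^j$, let $\|G\|_W=\sum_j|G_j|$.

**Lemma 1 (Krivine [12]).** *If $\|G\|_W\le1$, there are maps $f,g$ from $S^{d-1}$ to the unit sphere of $\ell_2$ with $\langle f(q),g(k)\rangle=G(q^\top k)$.*

Indeed, with $r=\sqrt{1-\|G\|_W}$, take

$$f(q)=(r,0)\oplus\bigoplus_j\sqrt{|G_j|}\,q^{\otimes j},\qquad g(k)=(0,r)\oplus\bigoplus_j\mathrm{sgn}(G_j)\sqrt{|G_j|}\,k^{\otimes j}.$$

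If $G$ has degree at most one, these maps are affine.

## 3 Introducing Lifted Angular Attention

### 3.1 An Angular Similarity That Equals Softmax

Define

$$F(z)=\sin\!\Big(\frac\pi2(e^z-1)\Big)=\sum_{j\ge1}b_jz^j,\qquad M(a)=\sum_{j\ge1}|b_j|a^j.$$

Let $a_*$ be the positive solution of $M(a_*)=1$, and set

$$\kappa=1/a_*\approx2.151.$$

Suppose $a=B/\gamma\le a_*$. Then Lemma 1 applies to $G(t)=F(at)$. Since $|e^{at}-1|<0.6$ for $|t|\le1$, the arcsine undoes the sine, and

$$\mathrm{sim}(f(q),g(k))^\gamma=\Big(\tfrac12e^{a\,q^\top k}\Big)^\gamma=2^{-\gamma}e^{Bq^\top k}.\tag{3}$$

The factor $2^{-\gamma}$ cancels in each attention row.

### 3.2 The Final Algorithm

The maps in (3) are infinite-dimensional. Algorithm 1 samples them with the random Maclaurin features of Kar and Karnick [11].

> **Algorithm 1: Lifted Angular Attention**
>
> **Input:** unit queries $Q_i$ and keys $K_j$; values $V$; scale $B$; exponent $\gamma\ge\kappa B$; width $D$; clipping level $\ell$.
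>
> 1. Set $a=B/\gamma$. Repeat steps 2–4 independently for $m=1,\dots,D$.
> 2. Draw $n\ge1$ with probability $|b_n|a^n$, and $n=0$ with the remaining probability.
> 3. If $n\ge1$, draw $w_1,\dots,w_n\sim\mathcal N(0,I_d)$, and set $f_m(x)=\prod_lw_l^\top x$ and $g_m=\mathrm{sgn}(b_n)f_m$. If $n=0$, let $f_m,g_m$ be independent random signs.
> 4. Clip $f_m$ and $g_m$ to $[-\ell,\ell]$.
> 5. Return Angular Attention with exponent $\gamma$ on $f(Q_i)$, $g(K_j)$ and $V$.

**Computational Complexity:** The sampled degree has bounded mean, so encoding takes expected time $O(NDd)$. For integer $\gamma$, step 5 is the computation that RACE sketches.

### 3.3 Theoretical Analysis

We work under two conditions.

**(H1)** Queries and keys lie on $S^{d-1}$. The target row has weights $A_j\propto e^{Bq^\top k_j}$, where $B>0$.

**(H2)** The surrogate is a single tokenwise head: the unnormalized weight of $k_j$ depends only on $q$ and $k_j$. Unless stated otherwise, $\widehat A_j\propto\mathrm{sim}(f(q),g(k_j))^\gamma$, where the *encoders* $f,g$ are arbitrary maps into a Hilbert space.

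Inputs of bounded norm reduce to (H1) after rescaling and adding two padding coordinates. The usual scaling, with vectors of norm $\sqrt d$ and logits divided by $\sqrt d$, has $B=\sqrt d$. Condition (H2) lets the encoders depend on $B,\gamma,d$ and $N$, but not on the other tokens.

The *error* of a row is $\frac12\sum_j|\widehat A_j-A_j|$, and is $1$ if $\widehat A$ is undefined. For a defined row, this is half the largest output error over values of norm at most one. Let $\mathrm{err}_N$ be the supremum of the error over $q,k_1,\dots,k_N$.

**Theorem 2 (Worst-case inputs).** *Assume (H1) and (H2). There are absolute constants $c,C>0$ such that the following hold.*

*(a) If $\gamma\ge\kappa B$, then for every $d$ there are encoders into $\ell_2$ with $\mathrm{err}_N=0$ for all $N$.*

*(b) Let $0<\eta<1$, $0<\gamma\le(1-\eta)\kappa B$ and $d\ge C\eta^{-9}$. For all encoders and all $N\ge2$,*

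$$\mathrm{err}_N\ge\tanh\!\big(c\,\eta^4\min\{B,\log N\}\big).$$

When $B\ge\log N$, the bound in (b) is at least $1-2N^{-2c\eta^4}$. The error therefore passes from zero to nearly its largest possible value across the threshold.

Independent random inputs probe only inner products near zero. Their threshold is lower, and the unmodified angular kernel attains it.

**Theorem 3 (Uniform inputs).** *Fix $\sigma>0$ and $0<\eta<1$. Let $B=\sigma\sqrt d$, and let $q,k_1,\dots,k_N$ be independent and uniform on $S^{d-1}$.*

*(a) For $\gamma\ge\frac\pi2B$ there are affine encoders whose expected error tends to $0$ as $d\to\infty$, uniformly in $N$ and $\gamma$. At $\gamma=\frac\pi2B$ no encoding is needed.*

*(b) There are $c_0,d_0>0$, depending only on $\sigma$ and $\eta$, with the following property. If $d\ge d_0$, $N\ge2$ and $0<\gamma\le(1-\eta)\frac\pi2B$, then for every one-bit kernel $p$ the weights $\widehat A_j\propto p(q,k_j)^\gamma$ have expected error at least $c_0$.*

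At the usual scaling, the expected RACE kernel thus needs $2^{(\pi/2-o(1))\sqrt d}$ buckets per table to track softmax with vanishing error, whatever the encoders and temperature.

The constant $\pi/2$ is that of the little Grothendieck inequality [9, 16]. The additional difficulty is that total variation ignores a small fraction of query–key pairs. On those pairs the kernel can be wrong by far more than the signal, which has relative size $d^{-1/2}$. Lemma 10 shows that such exceptions do not help.

In the worst case, nonlinear encoders are needed to keep $\gamma$ proportional to $B$.

**Theorem 4 (Affine encoders).** *Assume (H1) and (H2), with $d\ge4$ and $\gamma\ge1$. The infimum of $\sup_N\mathrm{err}_N$ over affine encoders of any width is $\Theta(\min\{1,B^3/\gamma^2\})$, with absolute constants.*

The last result concerns finite width and soft hashing.

**Proposition 5.** *Assume (H1), and fix $N$ queries and $N$ keys.*

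*(a) Let $\gamma\ge\max\{1,\kappa B\}$ and $\varepsilon,\delta\in(0,\frac12)$. For suitable $D=O(\gamma^2\varepsilon^{-2}\log(N/\delta))$ and $\ell=\Theta(\sqrt{\gamma/\varepsilon})$, with probability at least $1-\delta$ every row of Algorithm 1 has error at most $\varepsilon$.*

*(b) Let $0<\eta<1$, $P\ge(1+\eta)\kappa B$ and $\beta\ge C\eta^{-2}$. There are encoders into $\ell_2$ on which the kernel (2) equals $2^{-P}e^{Bq^\top k}$. With $L$ tables, each RACE row then has expected error at most $\sqrt{2^Pe^B/L}$.*

The guarantee in [10] is relative to Angular Attention and has a bias term $P/\beta$. Part (b) is relative to softmax and has no bias term, although it uses exponentially many tables.

**Remark (Masking and scope):** All statements concern single rows. The upper bounds therefore hold under any mask, and the lower bounds hold for the last row under a causal mask. The lower bounds do not cover several heads or layers, or RACE with finitely many tables. They measure fidelity to softmax and do not address the accuracy of trained models.

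## 4 Conclusion

With tokenwise re-encoding, Angular Attention contains Softmax Attention on unit vectors exactly. In high dimension, each unit of logit scale costs $\kappa\approx2.151$ hyperplanes in the worst case and $\pi/2$ on uniform inputs. For general one-bit kernels, our results place the threshold for exact reproduction in all dimensions between $\frac\pi2B$ and $\kappa B$. Its value remains open.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[2] M. Aumüller, T. Christiani, R. Pagh, and F. Silvestri. Distance-sensitive hashing. *PODS*, 2018.

[3] M. Braverman, K. Makarychev, Y. Makarychev, and A. Naor. The Grothendieck constant is strictly smaller than Krivine's bound. *Forum Math. Pi*, 2013.

[4] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[5] M. Charikar and P. Siminelakis. Multi-resolution hashing for fast pairwise summations. *FOCS*, 2019.

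[6] K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.

[7] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.

[8] B. Gorodissky and T. Wagner. Locality sensitive hashing for p-exponential kernels with applications to density estimation. arXiv:2610.05174, 2026.

[9] A. Grothendieck. Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo*, 1953.

[10] S. Joshi, A. Chowdhury, A. Kanakamedala, E. Singh, E. Tu, and A. Shrivastava. RACE Attention: A strictly linear-time attention layer for training on outrageously large contexts. arXiv:2510.04008, 2025.

[11] P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.

[12] J.-L. Krivine. Sur la constante de Grothendieck. *C. R. Acad. Sci. Paris*, 1977.

[13] A. Naor and O. Regev. Krivine schemes are optimal. *Proc. Amer. Math. Soc.*, 2014.

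[14] V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.

[15] H. Otsuka, D. Chijiwa, D. Fujiki, S. Takeuchi, and M. Motomura. Can we linearize Transformers without training? An analysis of random feature approximation for attention maps. arXiv:2612.18631, 2026.

[16] R. Rietz. A proof of the Grothendieck inequality. *Israel J. Math.*, 1974.

[17] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[18] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[19] Z. Zeng, Y. Xiong, S. Ravi, S. Acharya, G. Fung, and V. Singh. You only sample (almost) once: Linear cost self-attention via Bernoulli sampling. *ICML*, 2021.

# Appendix

## A Proof of Theorem 2

We first reduce attention error to error in the logits. We then optimize the scale $\alpha$ in (1), and finally show that a query-dependent scale gains nothing.

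### A.1 Setup and notation

The letters $c,C$ denote positive absolute constants that may change between lines. Put $a=B/\gamma$, normalize the encoders to unit length, and let

$$\theta(q,k)=\angle(-f(q),g(k))=\pi\,\mathrm{sim}(f(q),g(k)).$$

Angles form a metric, so

$$\theta(q,k)\le\theta(q,k')+\theta(q',k')+\theta(q',k).\tag{4}$$

If some $\theta(q,k)$ is zero or undefined, then $N$ copies of $k$ give error $1$. We may therefore assume $\theta>0$. Define the logit error and the *distortion* by

$$e(q,k)=\gamma\log\theta(q,k)-Bq^\top k,\qquad\Delta=\sup_{q,k,k'}|e(q,k)-e(q,k')|.$$

For nonnegative weights $S_j,\widehat S_j$ with normalizations $A,\widehat A$, the triangle inequality gives

$$\tfrac12\sum_j|\widehat A_j-A_j|\le\frac{\sum_j|\widehat S_j-S_j|}{\sum_jS_j}.\tag{5}$$

### A.2 From logits to attention

**Lemma 6.** *For $d\ge2$, we have $\tanh(\Delta/4)\le\sup_N\mathrm{err}_N\le\Delta$. Moreover, for each $N\ge2$,*

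$$\mathrm{err}_N\ge\tanh\!\Big(\tfrac1{40}\min\{\Delta/B,1\}\,\min\{B,\log N\}\Big).$$

*Proof.* The upper bound follows from $\widehat A_j\ge e^{-\Delta}A_j$.

Suppose $e(q,k)-e(q,k')\ge y>0$. Use $m$ copies of $k$ and $N-m$ copies of $k'$. Write the softmax log-odds of the first group as

$$\log\frac m{N-m}+Bq^\top(k-k')=\xi-\frac y2.$$

The angular log-odds are at least $\xi+y/2$. Subtracting the two logistic values, the error is at least

$$\frac{\sinh(y/2)}{\cosh\xi+\cosh(y/2)}.\tag{6}$$

If $N$ is free, $\xi$ can be made arbitrarily small. Then (6) tends to $\tanh(y/4)$, which proves the first claim.

Now fix $N$ and $0<\Delta'<\min\{\Delta,B\}$. Take a query and two keys whose logit errors differ by more than $\Delta'$. Join the keys by a chain of $n=\lceil4B/\log N\rceil$ steps, each changing $Bq^\top k$ by at most $\frac12\log N$. Some step changes $e$ by at least $y=\Delta'/n$, and

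$$\frac{\Delta'}{5B}\min\{B,\log N\}\le y\le\tfrac14\log N.$$

Every point of $[-\log N,\log N]$ is within $\log2$ of $\log\frac m{N-m}$ for some $1\le m<N$. For this step we can thus arrange $\cosh\xi\le\frac54$. Then (6) is at least $\tanh(y/8)$, because $\sinh(3y/8)\ge\frac54\sinh(y/8)$. ∎

### A.3 The optimal row scale

Write $-\cos(\alpha e^z)=\sum_{j\ge0}b_j(\alpha)z^j$, so that $b_j(\pi/2)=b_j$. Differentiation gives

$$b_0(\alpha)=-\cos\alpha,\qquad b_1(\alpha)=\alpha\sin\alpha,\qquad2b_2(\alpha)=\alpha\sin\alpha+\alpha^2\cos\alpha,$$

$$6b_3(\alpha)=6b_2(\alpha)-(2\alpha+\alpha^3)\sin\alpha.\tag{7}$$

The next lemma shows that $\alpha=\pi/2$ is the best choice.

**Lemma 7.** *We have $0.4649<a_*<0.465$. For every $\alpha\in(0,2]$,*

$$\Sigma(\alpha):=\sum_{j\ge0}|b_j(\alpha)|\,a_*^j\ge1.$$

*Proof.* In terms of Stirling numbers of the second kind,

$$b_j=\frac1{j!}\sum_{n\text{ odd}}(-1)^{(n-1)/2}\,S(j,n)\,(\pi/2)^n.$$

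To five decimals, the first coefficients are:

| $j$ | $b_j$ | $j$ | $b_j$ | $j$ | $b_j$ |
|---|---|---|---|---|---|
| 1 | 1.57080 | 5 | −0.71467 | 9 | 0.12100 |
| 2 | 0.78540 | 6 | −0.28306 | 10 | 0.06459 |
| 3 | −0.38416 | 7 | 0.02980 | 11 | 0.02020 |
| 4 | −0.90350 | 8 | 0.13983 | 12 | −0.00138 |

On $|z|=3/2$ we have $|F(z)|\le\sinh(\frac\pi2(e^{3/2}-1))<119$, so $|b_j|\le119(2/3)^j$. The terms with $j\ge13$ therefore contribute less than $5\cdot10^{-5}$ to $M(0.465)$. The first twelve terms sum to $0.99982$ at $0.4649$ and to $1.00013$ at $0.465$. This locates $a_*$.

For the second claim, write $\alpha=\frac\pi2e^s$ and

$$m(\alpha)=|\cos\alpha|+b_1(\alpha)a_*+b_2(\alpha)a_*^2=|\cos\alpha|+c_1\alpha\sin\alpha+c_2\alpha^2\cos\alpha.$$

Here $c_1=a_*+a_*^2/2\in(0.5729,0.5732)$ and $c_2=a_*^2/2\in(0.1080,0.1082)$. In particular, $0.899<m(\pi/2)<0.901$.

Since $-\cos(\alpha e^z)=F(z+s)$, we have $b_i(\alpha)=\sum_{j\ge i}b_j\binom jis^{j-i}$. Using this for $i\ge3$, together with $\Sigma(\pi/2)=1$, gives

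$$\Sigma(\alpha)\ge\max\big\{m(\alpha),\ 1+m(\alpha)-m(\pi/2)-\Lambda(|s|)\big\},\tag{8}$$

where

$$\Lambda(r)=\sum_{j\ge4}|b_j|\sum_{3\le i<j}\binom ji\,a_*^i\,r^{j-i}.$$

The function $\Lambda$ is convex on $r\ge0$, and $\Lambda(0)=0$. At $r=0.13$, its terms with $j=4,5,6$ are below $0.0473$, $0.0339$ and $0.0095$. Each later term is at most $|b_j|(0.595)^j$. These sum to less than $0.0046$ for $7\le j\le12$, and to less than $0.0012$ for $j\ge13$. Hence $\Lambda(0.13)<0.1$.

Finally,

$$\frac{dm}{ds}=\alpha\sin\alpha\,\big[c_1\mp1+(c_1+2c_2)\,\alpha\cot\alpha-c_2\alpha^2\big],$$

with the minus sign for $\alpha<\pi/2$. The bracket decreases on each side of $\pi/2$.

**Case 1: $\alpha\le\pi/2$.** Here $m$ first increases and then decreases, and $m(0)=1$. At $s=-0.13$ we have $\cos\alpha>0.1903$, $\alpha\sin\alpha>1.354$ and $\alpha^2\cos\alpha>0.362$, so $m>1.005$. Thus $m\ge1$ for all $s\le-0.13$.

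On $[-0.13,0]$, the bracket is negative and decreasing, while $\alpha\sin\alpha$ increases. So $m$ is concave in $s$. The function $m(\alpha)-m(\pi/2)-\Lambda(|s|)$ is then concave on this interval and nonnegative at both ends. By (8), $\Sigma\ge1$.

**Case 2: $\pi/2\le\alpha\le2$.** The bracket exceeds $0.9$ at $s=0.13$ and $0.4$ at $\alpha=2$. Also $\alpha\sin\alpha\ge\pi/2$. For $0\le s\le0.13$ it follows that

$$m(\alpha)-m(\pi/2)\ge1.4s\ge\Lambda(s).$$

For larger $s$, monotonicity gives $m\ge0.899+1.4\cdot0.13>1$. Again (8) applies. ∎

### A.4 A lower bound on the distortion

**Lemma 8.** *Under the hypotheses of Theorem 2(b), $\Delta\ge c\eta^4B$.*

*Proof.* Let $\delta=c'\eta^4$, where $c'$ is a small absolute constant chosen at the end. Suppose $\Delta\le\delta B/2$. Then there are numbers $\alpha(q)>0$ with

$$\big|\log\theta(q,k)-\log\alpha(q)-a\,q^\top k\big|\le\delta a/2\quad\text{for all }q,k.\tag{9}$$

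**Step 1: bounded parameters.** Take orthonormal $q,q',k'$ with $\alpha(q')\le\alpha(q)$, and put $k=q$ in (4). This gives $e^{a-\delta a/2}\le3e^{\delta a/2}$. Hence $a\le2$, and the right side of (9) is at most $\delta$.

Next take arbitrary $q,q'$, and put $k=q$ and $k'=-q$ in (4). This gives

$$\alpha(q)\sinh(a-\delta)\le e^{a+\delta}\alpha(q').$$

As $a\ge a_*$, all the numbers $\log\alpha(q)$ lie in an interval of length $C$.

**Step 2: a common scale.** Give the cube $\{\pm d^{-1/2}\}^d$ the uniform measure. By Step 1, there are a subset $\mathcal Q$ of measure at least $c\delta$ and a number $\alpha$ such that $|\log\alpha(q)-\log\alpha|\le\delta$ on $\mathcal Q$. Since $\theta(q,q)\le\pi$, we have $\alpha\le\pi e^{2\delta-a_*}\le2$.

Let $\nu(x)$ be a point of $\mathcal Q$ nearest to $x$, and let $h(x)$ be their Hamming distance. The bounded differences inequality gives

$$c\delta\le\Pr[h=0]\le\exp\big(-2(\mathbb Eh)^2/d\big).$$

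For $\rho\in[-1,1]$, draw $x$ uniformly, and obtain $y$ by flipping each coordinate independently with probability $(1-\rho)/2$. Then

$$\mathbb E|\nu(x)^\top y-\rho|\le\frac{2\,\mathbb Eh}d+\frac1{\sqrt d}\le C\sqrt{\frac{\log(C/\delta)}d}\le\frac\delta2.$$

The last inequality holds if the constant in $d\ge C\eta^{-9}$ is large in terms of $c'$. Consequently

$$\theta(\nu(x),y)=\alpha e^{a\rho+\xi},\qquad|\xi|\le5,\qquad\mathbb E|\xi|\le3\delta.\tag{10}$$

**Step 3: averaging.** Let $u=-f\circ\nu$, and put $G(\rho)=\mathbb E\cos\theta(\nu(x),y)=\mathbb E\langle u(x),g(y)\rangle$. The Fourier–Walsh expansion gives

$$G(\rho)=\sum_{S\subseteq[d]}\rho^{|S|}\langle\hat u(S),\hat g(S)\rangle.$$

By Cauchy–Schwarz and Parseval, $\|G\|_W\le1$. Define

$$H(z)=\alpha^{-2}\big(G(z)-\cos(\alpha e^{az})\big).$$

For real $z$, the derivative of $\cos(\alpha e^z)$ has modulus at most $\alpha^2e^{2z}$. So (10) gives $|H|\le C\delta$ on $[-1,1]$.

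In particular $1-G_0\le C\alpha^2$, and hence $\|1-G\|_W\le2(1-G_0)\le C\alpha^2$. Since $\alpha,a\le2$, we also have

$$|1-\cos(\alpha e^{az})|\le C\alpha^2\quad\text{for complex }|z|\le3.\tag{11}$$

Thus $|H|\le C$ on the closed unit disc.

**Step 4: comparing coefficients.** In either half of the unit disc, the harmonic measure of the diameter is $1-\frac2\pi|\arg\frac{1+z}{1-z}|$. This is at least $\frac12$ for $|z|\le\frac13$. Since $\log|H|$ is subharmonic, $|H|\le C\sqrt\delta$ there.

Cauchy's estimate now gives $|H_j|\le C3^j\sqrt\delta$. By (11), it also gives $|b_j(\alpha)|a^j\le C\alpha^23^{-j}$ for $j\ge1$. Therefore

$$\sum_{j\ge1}|b_j(\alpha)|a^j\le\sum_{j\ge1}\Big(|G_j|+C\alpha^2\min\{3^j\sqrt\delta,3^{-j}\}\Big)\le1-|\cos\alpha|+C\alpha^2\delta^{1/4}.$$

The last step uses $\|G\|_W\le1$ and $|G_0-\cos\alpha|\le C\alpha^2\delta$.

On the other hand, $a\ge(1+\eta)a_*$. By Lemma 7, the left side is at least $(1+\eta)(1-|\cos\alpha|)$. Since $1-|\cos\alpha|\ge\alpha^2/8$ on $(0,2]$, we obtain $\eta\le C\delta^{1/4}$, with $C$ independent of $c'$. This is false for small $c'$. ∎

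*Proof of Theorem 2.* Part (a) is Eq. (3). Part (b) follows from Lemmas 6 and 8. ∎

## B Proof of Theorem 3

### B.1 Setup and notation

Let $q,k$ be independent and uniform on $S^{d-1}$. Put $Z=\sqrt d\,q^\top k$. For an orthogonal projection $\Pi$ on $\mathbb R^d$, put $Z_\Pi=\sqrt d\,q^\top\Pi k$. We regard functions of $(q,k)$ as integral operators on $L^2(S^{d-1})$, with nuclear norm $\|\cdot\|_*$. Limits are taken as $d\to\infty$. We use three standard facts.

**(F1)** $\mathbb Ee^{\mu Z}\le e^{\mu^2/2}$ and $\mathbb EZ_\Pi^4\le3$. For $n$ fixed vectors $w_i$ of norm at most one, $\mathbb E\max_i(q^\top w_i)^2\le C\log(2n)/d$.

**(F2)** If $\mathcal Q\subseteq S^{d-1}$ has measure at least $d^{-2}$, then $\mathrm{dist}(q,\mathcal Q)\to0$ in probability. This follows from Lévy's concentration inequality.

**(F3)** Take an $m$-dimensional linear space of measurable functions on a probability space, and clip them to $[-\ell,\ell]$. For $0<\epsilon\le\ell/2$, the resulting class has an $\epsilon$-net in $L^2$ of size at most $(\ell/\epsilon)^{Cm}$. See [7] and [17, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18].

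### B.2 Correlation with the inner product

The first lemma is the classical source of the constant $2/\pi$.

**Lemma 9.** *If $U:S^{d-1}\to\{\pm1\}$ has mean $\bar U$, then*

$$(d-1)\,\|\mathbb E[U(q)q]\|^2\le\tfrac2\pi(1-\bar U^2).$$

*Proof.* Let $x$ be standard Gaussian. Since $\mathbb E\|x\|\ge\sqrt{d-1}$, the left side is at most $\|\mathbb E[U(x/\|x\|)x]\|^2$. Among sign-valued functions of $x$ with a given mean, a half-space maximizes this quantity. The maximum is $\frac2\pi e^{-\tau^2}$, where $\Pr[|x_1|\le\tau]=|\bar U|$. The square $[-\tau,\tau]^2$ lies in the disc of radius $\sqrt2\,\tau$, so $\bar U^2\le1-e^{-\tau^2}$. ∎

Convergence in probability does not by itself control correlations. A bound on the nuclear norm restores this control after a few directions are removed.

**Lemma 10.** *Suppose that $Y_0+T_0-Z\to0$ in probability, that $\|Y_0\|_*\le2\sqrt d$, and that $T_0$ has rank at most $2$. Then*

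$$\liminf_{d\to\infty}\ \sup_\Pi\ \mathbb E[Y_0Z_\Pi]\ge1.$$

*Proof.* **Step 1: splitting the spectrum.** Fix $\tau\in(0,0.1)$. The integral of $1/(\rho\log(1/\rho))$ diverges at $0$. So there is $\rho_0=\rho_0(\tau)>0$ such that, for large $d$,

$$\sum_{\rho_0d\le m\le\tau d}\frac1{m\log(d/m)}>\frac2\tau.$$

The singular values $s_1\ge s_2\ge\cdots$ of $Y_0$ sum to at most $2\sqrt d$. Hence some $m$ in this range has $s_m\le\tau\sqrt d/(m\log(d/m))$.

Put $\rho=m/d$. Write $Y_0=Y_1+Y_2$, where $Y_1$ contains the first $m$ singular components. Then $\|Y_2\|_2^2\le2\sqrt d\,s_m$, so $X=Z-Y_2$ satisfies

$$\|X\|_2\le J:=1+\sqrt{\frac{2\tau}{\rho\log(1/\rho)}}\le2\rho^{-1/2}.$$

Let $\psi_1,\dots,\psi_m$ be the right singular functions of $Y_1$. Let $\Pi$ project onto the orthogonal complement of the vectors $\mathbb E[\psi_i(k)k]$. Then $\mathbb E[Y_1Z_\Pi]=0$ and $\mathbb E[ZZ_\Pi]=\mathrm{tr}(\Pi)/d\ge1-\tau$. Therefore

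$$\mathbb E[Y_0Z_\Pi]\ge1-\tau-\mathbb E[XZ_\Pi].\tag{12}$$

**Step 2: clipping.** The kernel $T=Y_1+T_0$ has rank at most $m+2$, and $X-T\to0$ in probability. Let $\widetilde X,\widetilde T$ be their clippings at level $\ell=\rho^{-4}$. Since $\ell\le\rho_0^{-4}$, we have $\|\widetilde X-\widetilde T\|_2\to0$. By Hölder's and Chebyshev's inequalities,

$$|\mathbb E[(X-\widetilde X)Z_\Pi]|\le\|X\|_2\,\|Z_\Pi\|_4\,\Pr[|X|>\ell]^{1/4}\le CJ^{3/2}\ell^{-1/2}\le C\tau.$$

**Step 3: counting rows.** By (F3), the functions $\widetilde T(q,\cdot)$ have a $\rho$-net $\mathcal H$ with $\log(2|\mathcal H|)\le Cm\log(1/\rho)$. Let $h_q\in\mathcal H$ be nearest to $\widetilde T(q,\cdot)$. Then $(\mathbb E_q\|h_q\|_2^2)^{1/2}\le J+\rho+o(1)$.

Set $w(h)=\sqrt d\,\Pi\,\mathbb E[h(k)k]$. Bessel's inequality gives $\|w(h)\|\le\|h\|_2$. Apply Cauchy–Schwarz, and then (F1) to the directions of the vectors $w(h)$, to get

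$$\mathbb E[h_q(k)Z_\Pi]=\mathbb E_q[q^\top w(h_q)]\le C\,(J+\rho+o(1))\sqrt{\rho\log(1/\rho)}.$$

By the definition of $J$, this is at most $C\sqrt{\tau\log(1/\tau)}+o(1)$. Replacing $h_q(k)$ by $X$ costs at most $C\tau+o(1)$, by Step 2. Substitute into (12) and let $\tau\to0$. ∎

### B.3 From attention to a one-bit kernel

**Lemma 11.** *Suppose Theorem 3(b) fails, and put $a=\frac2{\pi(1-\eta)}$. Along a sequence $d\to\infty$, there are numbers $\alpha>0$ and sign-valued $U_\omega,V_\omega$ such that $p(q,k)=\Pr_\omega[U_\omega(q)\ne V_\omega(k)]$ satisfies*

$$\frac{\mathbb Ep}\alpha\to1,\qquad\frac{\sqrt d}a\Big(\frac p\alpha-1\Big)-Z\to0\ \text{ in probability}.$$

*Proof.* Take counterexamples with $d\to\infty$ and expected error tending to $0$.

**Step 1: fixing the exponent.** Rounding $-u_\omega$ and $v_\omega$ with independent uniform thresholds puts $p$ in the stated form. A disagreement probability is a pseudometric, so any such $p$ satisfies (4).

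For $0<s<1$, write $1-(1-z)^s=\sum_{n\ge1}\lambda_nz^n$. The $\lambda_n$ form a probability distribution. Draw $n$ from it, and take $n$ independent copies of $\omega$. Apply the same uniformly random function $\{\pm1\}^n\to\{\pm1\}$ to the query bits and to the key bits. The outputs disagree with probability

$$\tfrac12\sum_n\lambda_n\big(1-(1-p)^n\big)=\tfrac12p^s.$$

This kernel, with exponent $\gamma/s$, gives the same attention weights. We may thus assume $\gamma=(1-\eta)\frac\pi2B=B/a$.

**Step 2: removing the normalizer.** By exchangeability, $\mathbb E|N\widehat A_1-NA_1|\to0$, where undefined rows are set to zero. By (F1), $\mathbb E[1/(NA_1)]\le e^{\sigma^2}$. Hence $\widehat A_1/A_1\to1$ in probability, and likewise for the second key.

With $e=\gamma\log p-\sigma Z$, it follows that $e(q,k_1)-e(q,k_2)\to0$ in probability. Fix a suitable $k_2$ and apply Markov's inequality. We obtain $\delta\to0$, a set $\mathcal Q_0$ of measure at least $\frac12$, and numbers $\alpha(q)>0$ with

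$$\Pr_k\big[|e(q,k)-\gamma\log\alpha(q)|>\delta\big]\le\delta\qquad(q\in\mathcal Q_0).\tag{13}$$

**Step 3: a common scale.** Let $q,q'\in\mathcal Q_0$. For large $d$, there are keys $k,k'$ outside both exceptional sets in (13) with $Z(q,k)\ge1$ and $Z(q,k')\le-1$. Then (4) gives $\alpha(q)\sigma/\gamma\le2e^{a+1}\alpha(q')$.

So $\log\alpha(q)$ ranges over an interval of length $O(\log d)$. On some $\mathcal Q\subseteq\mathcal Q_0$ of measure at least $d^{-2}$, it is within $1/d$ of a constant $\log\alpha$.

Let $\nu(q)$ be the nearest point to $q$ in a finite $1/d$-net of $\mathcal Q$ chosen inside $\mathcal Q$. By (F2), $\|\nu(q)-q\|\to0$ in probability. Moreover,

$$\mathbb E_k\big(Z(\nu(q),k)-Z(q,k)\big)^2=\|\nu(q)-q\|^2.$$

After replacing $U_\omega$ by $U_\omega\circ\nu$, we therefore have $\gamma\log(p/\alpha)-\sigma Z\to0$ in probability. Since $\gamma\to\infty$ and $Z$ is bounded in probability, the second conclusion follows. In particular, $p/\alpha\to1$ in probability.

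**Step 4: removing outliers.** Choose $q_0$ with $\Pr_k[p(q_0,k)>2\alpha]\to0$. For every key with $p(q_0,k)>2\alpha$, replace $V_\omega(k)$ by $U_\omega(q_0)$. For every query with $\Pr_\omega[U_\omega(q)\ne U_\omega(q_0)]>4\alpha$, replace $U_\omega(q)$ by $U_\omega(q_0)$.

Each replaced query had $p>2\alpha$ against every unchanged key, so these queries also have vanishing measure. Convergence in probability is thus preserved. Now $p\le6\alpha$ everywhere, and bounded convergence gives $\mathbb Ep/\alpha\to1$. ∎

*Proof of Theorem 3.* **(a)** Apply Lemma 1 to $G(t)=\lambda t$, where $\lambda=\pi B/(2\gamma)\le1$. With $t=q^\top k$, the softmax logit is $s=Bt=\sigma Z$. Up to a constant, the angular logit is

$$\hat s=\gamma\log\big(1+\tfrac2\pi\arcsin(\lambda t)\big).$$

For $|t|\le\frac12$ we have $|\hat s-s|\le CBt^2$, which tends to $0$ in probability. For all $t$ we have $\hat s\le\frac\pi2|s|$. By (F1), $e^{\hat s}-e^s$ is bounded in $L^4$, so it tends to $0$ in $L^2$, uniformly in $\gamma$. By (5), Cauchy–Schwarz and Jensen, the expected error is at most

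$$\|e^{\hat s}-e^s\|_2\,(\mathbb Ee^{-2s})^{1/2}\to0.$$

**(b)** Suppose the claim fails, and use Lemma 11. Let $\bar U_\omega,\bar V_\omega$ be the means over the sphere. Since $p=\frac12(1-\mathbb E_\omega U_\omega V_\omega)$, we can write $\frac{\sqrt d}a(p/\alpha-1)=Y_0+T_0$, where

$$Y_0=-\frac{\sqrt d}{2a\alpha}\,\mathbb E_\omega\big[(U_\omega(q)-\bar U_\omega)(V_\omega(k)-\bar V_\omega)\big].$$

The remainder $T_0$ is a function of $q$ plus a function of $k$, so its rank is at most $2$. Moreover,

$$\mathbb E_\omega\sqrt{(1-\bar U_\omega^2)(1-\bar V_\omega^2)}\le\mathbb E_\omega(1-\bar U_\omega\bar V_\omega)=2\,\mathbb Ep=(2+o(1))\alpha.\tag{14}$$

Hence $\|Y_0\|_*\le(1+o(1))\sqrt d/a\le2\sqrt d$. By Lemma 9 and (14), uniformly in $\Pi$,

$$\mathbb E[Y_0Z_\Pi]\le\frac d{2a\alpha}\cdot\frac2{\pi(d-1)}\cdot(2+o(1))\alpha=1-\eta+o(1).$$

This contradicts Lemma 10. ∎

## C Proof of Theorem 4

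**Upper bound.** If $a>\frac14$, then $B^3/\gamma^2=\gamma a^3>\frac1{64}$ and there is nothing to prove. Otherwise, let $\alpha_0=2.028\ldots$ be the solution of $\tan\alpha=-\alpha$ in $(\pi/2,\pi)$. Then $b_2(\alpha_0)=0$, $0<b_0(\alpha_0)<0.443$ and $0<b_1(\alpha_0)<1.82$.

Apply Lemma 1 to $G(t)=b_0(\alpha_0)+b_1(\alpha_0)at$, which has $\|G\|_W<0.9$. The encoders are affine, and

$$\cos\theta=-G(t)=\cos(\alpha_0e^{at})+O(a^3).$$

Both $\theta$ and $\alpha_0e^{at}$ lie in a fixed compact subinterval of $(0,\pi)$. So $\log\theta=\log\alpha_0+at+O(a^3)$, and $\Delta=O(\gamma a^3)$. Lemma 6 gives the bound.

**Lower bound.** Let the key encoder be $Wk+w_0$ before normalization. Choose a three-dimensional subspace on which $w_0^\top Wk=0$. On it, diagonalize the form $\|Wk\|^2$, with eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3$ and eigenvectors $e_1,e_2,e_3$. Some unit vector in the span of $e_1$ and $e_3$ has value $\lambda_2$. Together with $e_2$, it spans a plane on whose unit circle $\|Wk+w_0\|$ is constant.

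Fix $q$ on this circle. On the circle, $\cos\theta(q,k)$ is affine in $k$. Averaging it over the two keys with $q^\top k=t$ gives an affine function $l(t)$.

Put $\delta=\Delta/\gamma$. If $\delta>1$, then $\Delta>1$ and Lemma 6 finishes the proof, so assume $\delta\le1$. Let $\alpha\in(0,\pi]$ be the value of $\theta(q,\cdot)$ at some key orthogonal to $q$. Both keys at level $t$ satisfy $|\log(\theta/\alpha)-at|\le\delta$. By the intermediate value theorem, $l(t)=\cos(\alpha e^{at+\xi})$ for some $|\xi|\le\delta$. Consequently

$$\Psi(z)=\alpha^{-2}\cos(\alpha e^z)$$

is within $C\delta$ of an affine function on $|z|\le\min\{a,1\}$.

By (7), $b_2(\alpha)$ and $b_3(\alpha)$ have no common zero in $(0,\pi]$. Also $b_2(\alpha)/\alpha^2\to1$ as $\alpha\to0$. Hence $\max\{|\Psi''(0)|,|\Psi'''(0)|\}\ge c$, uniformly in $\alpha$.

The third and fourth derivatives of $\Psi$ are uniformly bounded on $[-1,1]$. So there is an absolute $h_0\in(0,1]$ such that one of $|\Psi''|$ and $|\Psi'''|$ is at least $c/2$ throughout $[-h_0,h_0]$.

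Take a finite difference of that order across $[-h,h]$, where $h=\min\{a,h_0\}$. It annihilates affine functions, so $\delta\ge ch^3$. Since $\gamma\ge1$, this gives $\Delta\ge c\min\{B^3/\gamma^2,1\}$. Lemma 6 completes the proof. ∎

## D Proof of Proposition 5

**(a)** Before clipping, each coordinate satisfies

$$\mathbb E[f_m(q)g_m(k)]=F(a\,q^\top k),\qquad\mathbb Ef_m^2=\mathbb Eg_m^2=1,\qquad\mathbb Ef_m^4=\mathbb Eg_m^4\le1+M(3a_*).$$

The last bound is finite because $F$ is entire. Put $\zeta=c\varepsilon/\gamma$ and $\ell=\zeta^{-1/2}$. Clipping changes the expectations of $f_mg_m$, $f_m^2$ and $g_m^2$ by at most $\mathbb E[f_m^4+g_m^4]/\ell^2=O(\zeta)$.

The clipped products have variance $O(1)$ and magnitude at most $1/\zeta$. By Bernstein's inequality, each empirical mean is within $\zeta$ of its expectation, except with probability $2e^{-cD\zeta^2}$. Take a union bound over the $N^2$ inner products and $2N$ norms. With probability at least $1-\delta$, every cosine is then within $O(\zeta)$ of $F(a\,q^\top k)$.

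Since $|F(a\,q^\top k)|<0.81$, each logit is within $O(\gamma\zeta)$ of its value in (3). For small $c$, every row has error at most $\varepsilon$.

**(b)** For standard Gaussians $X,Y$ with correlation $\rho$, let $h_\beta(\rho)=\mathbb E[s_\beta(X)s_\beta(Y)]$. Its Taylor coefficients are the squared Hermite coefficients of $s_\beta$. The same holds for $\frac2\pi\arcsin\rho$ and the sign function. By Cauchy–Schwarz, $E=\frac2\pi\arcsin-h_\beta$ satisfies

$$\|E\|_W\le2\|s_\beta-\mathrm{sgn}\|_2\le4\big(\mathbb Ee^{-4\beta|\tanh X|}\big)^{1/2}\le C\beta^{-1/2}.$$

Let $a=B/P$ and $r=\frac12(1+\frac1{1+\eta})$. Then $M(a)\le2r-1$, and the hypothesis on $\beta$ gives $\|E\|_W\le(1-r)/5$. On the ball $\|G\|_W\le r$, define

$$\mathcal T(G)(t)=\sin\!\Big(\frac\pi2\big(e^{at}-1+E(G(t))\big)\Big).$$

The norm $\|\cdot\|_W$ is complete and submultiplicative. This gives two estimates.

- The map $G\mapsto E\circ G$ has values of norm at most $\|E\|_W$. Its Lipschitz constant is at most $\|E\|_W/(1-r)\le\frac15$.
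- The map $U\mapsto\sin(\frac\pi2U)$ has Lipschitz constant at most $\frac\pi2\cosh\frac\pi2<4$ on the unit ball. That ball contains $e^{at}-1+E\circ G$, since $e^a-1<0.6$.

Hence $\|\mathcal T(G)\|_W\le M(a)+4\|E\|_W\le r$, and $\mathcal T$ is a contraction. Applying $\frac2\pi\arcsin$ to its fixed point gives $h_\beta(G(t))=e^{at}-1$ on $[-1,1]$.

On the encoders that Lemma 1 provides for this $G$, the kernel (2) equals $S=2^{-P}e^{Bq^\top k}$. Each table returns a number in $[0,1]$ with mean $S\ge2^{-P}e^{-B}$. The average $\widehat S$ over $L$ tables therefore satisfies

$$\mathbb E|\widehat S-S|\le\sqrt{S/L}\le S\sqrt{2^Pe^B/L}.$$

Eq. (5) gives the stated error. ∎
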